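# The Sample Cost of Average Bayesian Privacy: Exponent 3/2 between Differential Privacy and Replicability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average Bayesian Privacy (ABP) compares an attacker's averaged posterior on the whole dataset with the prior. Zhang and Chen define accurate estimation under ABP but do not ask how many samples it takes. We answer this question, with the leakage averaged over the dataset. One subsampling step turns any $n$-sample $\xi$-differentially private algorithm, $\xi\le1$, into an $\epsilon$-ABP algorithm with the same output distribution and $O(n+\xi n^{3/2}/\epsilon)$ samples. Known conversions give only a quadratic bound. The new bound is optimal in all three parameters, and it yields an optimal conversion from robustness to ABP. Optimality follows from a tight rate: estimating a $d$-dimensional Gaussian mean to accuracy $\alpha$ under $\epsilon$-ABP takes $\Theta(d^{3/2}/(\alpha^2\epsilon))$ samples. At constant parameters, differential privacy takes $d$ samples and replicability takes about $d^2$. Conversely, every ABP algorithm becomes stable after a bootstrap from quadratically many samples, so ABP learnability is characterized by the Littlestone dimension.

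## 1. Introduction

A trained model is a function of private data, and an attacker who knows the population can invert that function with Bayes' rule. Zhang and Chen [1], following [2], study two measures of what such an attacker learns about the dataset. Maximum Bayesian Privacy (MBP) bounds the posterior-to-prior ratio. Average Bayesian Privacy (ABP) averages the posterior over the release and measures its Jensen–Shannon distance from the prior. They combine each measure with an accuracy requirement, and they prove that MBP implies ABP.

We ask: **how many samples does accurate estimation under ABP require?** For MBP the question is degenerate, because extra samples do not help to distinguish many parameters (Remark 4.4). ABP behaves differently. It says that a dataset redrawn from the attacker's posterior is almost independent of the real one. Information passes through the mechanism twice, once forwards and once backwards, and this produces a new exponent.

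We make three contributions.

- **First**, we convert differential privacy (DP) into ABP with $O(n+\xi n^{3/2}/\epsilon)$ samples (Theorem 4.5). This gives a quantitative implication from robustness to ABP (Corollary 4.6).
- **Second**, we convert ABP into stability, meaning near-independence of input and output, with $O(n^2/\epsilon^2)$ samples (Theorem 4.7). This identifies the classes that can be learned under ABP (Corollary 4.8).
- **Third**, we determine the sample complexity of Gaussian mean estimation under ABP up to absolute constants (Theorem 5.1). It follows that no method improves on the conversions from DP and from robustness (Corollary 5.2).

Section 2 reviews earlier work and Section 3 describes the attack and the defense. Section 4 presents the conversions, Section 5 the Gaussian rates, and Section 6 concludes. The proofs are in the appendices. Table 1 collects the notation.

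*Table 1: Notation. Logarithms are natural and all spaces are standard Borel.*

| Notation | Meaning |
|---|---|
| $P$, $S\sim P^n$ | population and dataset |
| $W=\mathcal M(S)$, $q$ | release and its marginal law |
| $\pi_w$ | law of $S$ given $W=w$ |
| $S'$ | replica, drawn from $\pi_W$ independently of $S$ given $W$ |
| $\epsilon\in(0,1]$ | ABP or stability level |
| $\xi,\delta$ | DP parameters ($\xi$ is also the MBP level) |
| $\alpha,\beta,\tau$ | accuracy, failure probability, corrupted fraction |

## 2. Related Work

### 2.1 Privacy Measurements

DP [3] protects one record against an attacker who knows the others. The Bayesian measures of [1, 2] concern the whole dataset. Two earlier notions are close in spirit to ABP. Entropic security [4] hides every attribute chosen before the release. The reconstruction definition of [5] compares an attacker's success on the true dataset with its success on a fresh one. We know of no earlier optimal sample complexity for estimation under ABP.

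### 2.2 Relation between Privacy and Stability

Perfect generalization [6], replicability [7] and total variation indistinguishability [8] all require the output distribution to depend very little on the sample. They are equivalent to DP in the settings of [8, 9, 10]. Bun et al. [9] convert an $n$-sample DP algorithm into a perfectly generalizing one with $\tilde O(n^2)$ samples. They also show that a quadratic overhead is necessary for replicability. Since these notions imply ABP, theirs is the best earlier general bound that we know for our problem.

Replicable mean estimation takes about $d^2/\alpha^2$ samples [11]. Information-based lower bounds for private and replicable estimation appear in [12], and other relaxations of replicability in [13]. Bounds on mutual information do not apply to ABP, which permits arbitrarily large mutual information (Remark 4.4).

### 2.3 Relation between Robustness and Privacy

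Robust estimators can be made differentially private [14, 15]. The comparison table of [1] lists an implication from robustness to ABP, but that paper contains no theorem establishing it. Corollary 4.6 supplies one. Table 2 places ABP among its neighbors.

*Table 2: Samples needed to estimate $\mu$ from $N(\mu,I_d)$ to accuracy $\alpha\le1$, when $\|\mu\|\le32\alpha$.*

| Requirement | Samples | Source |
|---|---|---|
| none, or $1$-DP | $\Theta(d/\alpha^2)$ | known; see [14, 15] |
| **$\epsilon$-ABP** | $\Theta(d^{3/2}/(\alpha^2\epsilon))$ | **Theorem 5.1** |
| $\epsilon$-stability | $\Theta(d^2/(\alpha^2\epsilon^2))$ | analogue of [11]; Theorem 5.1 |
| $\xi$-MBP | impossible unless $\xi=\Omega(d)$ | Remark 4.4 |

### 2.4 Sources of the Proof Techniques

The coordinate-by-coordinate treatment of approximate DP follows the idea of Rogers et al. [16]. The lower bound starts from a fingerprinting argument [17] with the prior used in the van Trees inequality [18]. Its main step is an exact identity for two posterior replicas (Lemma E.2), in the spirit of the Ghirlanda–Guerra identities [19]. The proof of Theorem 4.7 uses the splitting into overlapping and disjoint terms from Janson's inequality [20].

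## 3. Attack and Defense Framework

### 3.1 Attack Model

**Objective.** The attacker wants a reconstruction that is statistically related to the true dataset.

**Knowledge and capability.** The attacker knows $P$ and $\mathcal M$, observes $W$, and has unlimited computing power. Its prior is the true one, $P^n$.

**Method.** The attacker draws a replica $S'\sim\pi_W$.

### 3.2 Protection Model

**Objective.** The protector wants an accurate release for which nobody, even someone holding $S$, can distinguish $S'$ from a fresh sample.

**Knowledge and capability.** The protector holds $S$ and may use any randomized mechanism, but does not know $P$.

**Method.** Given an $n$-sample mechanism $\mathcal M$ and an integer $L\ge1$, the mechanism $\mathcal M_L$ takes $n$ blocks of $L$ records each. It picks one record uniformly from each block and runs $\mathcal M$ on the chosen records. On i.i.d. data, $\mathcal M_L$ and $\mathcal M$ have the same output distribution.

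## 4. Connecting ABP with Differential Privacy, Robustness and Stability

### 4.1 Measurements

In [1], the attacker's belief is the posterior averaged over the law of the release. Averaging over the unconditional law would always return the prior. We therefore use the law of the release on the protector's actual dataset $s$:
$$F^{\mathcal A}_s=\int\pi_w\,\mathcal M(dw\mid s),\qquad \epsilon_{p,a}(s)=\sqrt{\mathrm{JS}(F^{\mathcal A}_s\,\|\,P^n)}.$$

**Definition 4.1 (ABP).** A mechanism is *$\epsilon$-ABP for $P$* if $\mathbb E\,\epsilon_{p,a}(S)^2\le\epsilon^2$. Equivalently,
$$\mathrm{JS}\big(\mathrm{Law}(S,S')\,\|\,P^n\otimes P^n\big)\le\epsilon^2.$$
It is *$(\epsilon,\beta,\alpha)$-ABP for $P$* if also $\Pr[\|W-\mu(P)\|\le\alpha]\ge1-\beta$, where $\mu(P)$ is the target statistic.

The two forms agree because both joint laws have first marginal $P^n$. Averaging over $S$ is our convention. It gives $\Pr[\epsilon_{p,a}(S)>t\epsilon]\le t^{-2}$, and our lower bounds also hold if the guarantee is demanded for every dataset.

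**Definition 4.2 (DP and stability).** A mechanism is *$(\xi,\delta)$-DP* if $\mathcal M(B\mid s)\le e^\xi\mathcal M(B\mid\tilde s)+\delta$ for all events $B$ and all $s,\tilde s$ differing in one record. We write $\xi$-DP when $\delta=0$. A mechanism is *$\epsilon$-stable for $P$* if $\mathrm{JS}(\mathrm{Law}(S,W)\,\|\,P^n\otimes q)\le\epsilon^2$.

Stability is the Jensen–Shannon form of total variation indistinguishability, which is equivalent to replicability on countable domains [8]. It implies $\epsilon$-ABP, by data processing through the kernel $w\mapsto\pi_w$.

**Definition 4.3 (Robustness).** A deterministic estimator $\mathcal A$ is *$(\tau,\beta,\alpha)$-robust for $P$* if the following holds with probability at least $1-\beta$ over $S\sim P^n$. Every $\tilde S$ within Hamming distance $\tau n$ of $S$ satisfies $\|\mathcal A(\tilde S)-\mu(P)\|\le\alpha$.

**Remark 4.4.** Three observations help to interpret these definitions.

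(a) *MBP cannot be bought with samples.* If $\mathcal M$ is $\xi$-MBP under $N(0,I_d)^n$, then its output law under any $N(\mu,I_d)$ is at most $e^\xi$ times its output law at $\mu=0$. The ball of radius $32\alpha$ contains $10^d$ points at mutual distance at least $3\alpha$. Accuracy $\alpha$ with probability $2/3$ thus forces $e^\xi\ge\frac23 10^d$, for every $n$.

(b) *ABP hides fixed attributes.* For any set $B$ of datasets, Lemma A.1 gives
$$\mathbb E\big(\pi_W(B)-P^n(B)\big)^2=\Pr[S\in B,\,S'\in B]-P^n(B)^2\le\sqrt2\,\epsilon .$$

(c) *ABP does not bound information.* Let $S$ be uniform on $\mathbb F_2^k$. Release $(h,h(S))$, where $h$ is a uniformly random linear surjection onto $\mathbb F_2^{k-r}$. The replica equals $S$ with probability $2^{-r}$ and is otherwise uniform on the remaining points. So the release is $2^{-r/2}$-ABP for this prior, although it reveals $k-r$ bits.

### 4.2 From Differential Privacy to ABP

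**Theorem 4.5 (DP implies ABP with exponent 3/2).** *Let $\mathcal M$ be an $n$-sample $(\xi,\delta)$-DP mechanism and let $c=e^\xi-1$. For every $P$ and $L$, the mechanism $\mathcal M_L$ satisfies*
$$\mathbb E\,\epsilon_{p,a}(S)^2\le\tfrac12\big(e^{c^2n/L^2}-1\big)+6n\delta .$$
*In particular, if $0<\xi\le1$ and $\delta\le\epsilon^2/(8n)$, then $\epsilon$-ABP for every $P$ is achieved with*
$$N\le n+4\,\xi\, n^{3/2}/\epsilon$$
*samples and with no change in the output distribution.*

The conversion calls $\mathcal M$ once and preserves DP. The gain comes from the square in $L^2$. Subsampling reduces the information in the release to about $\xi^2n/L$, so making that information small takes $L\approx\xi^2n$. The replica passes through the subsampling step a second time, and $L\approx\xi\sqrt n$ is enough. The proof is in Appendix B.

### 4.3 From Robustness to ABP

**Corollary 4.6 (Robustness implies ABP).** *Let $\mathcal A$ be an $n$-sample estimator that is $(\tau,\beta,\alpha)$-robust for all $P\in\mathcal P$. Suppose that each $\mu(P)$, $P\in\mathcal P$, is within $\alpha$ of a fixed finite set $\mathcal N$. Put $K=\log(|\mathcal N|/\beta)$ and assume $\tau n\ge2K$. Then there is a mechanism with*
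$$N\le n+\frac{8K\sqrt n}{\tau\epsilon}$$
*samples that is $(\epsilon,2\beta,3\alpha)$-ABP for all $P\in\mathcal P$, and $\epsilon$-ABP for every distribution.*

The privacy guarantee therefore survives misspecification of the model. The proof, in Appendix C, combines the reduction of [14, 15] with Theorem 4.5.

### 4.4 From ABP to Stability

Remark 4.4(c) shows that ABP for one prior does not imply stability. When ABP holds for all priors, a bootstrap restores stability. We assume that the output laws of $\mathcal M$ have densities with respect to a common measure. This is automatic when the record space or the output space is countable.

**Theorem 4.7 (ABP implies stability after a bootstrap).** *Let $\mathcal M$ be an $n$-sample mechanism that is $\epsilon$-ABP for every finitely supported distribution. Let $\mathcal B$ take $N=\lceil n^2/\epsilon^2\rceil$ records and run $\mathcal M$ on $n$ of them, drawn with replacement. For every $P$, the mechanism $\mathcal B$ is $3\epsilon$-stable, and its output law is within total variation $\epsilon^2/2$ of that of $\mathcal M$.*

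**Corollary 4.8 (Learnability).** *Let $\mathcal H$ be a binary class on a countable domain. The following are equivalent.*

1. *For every $\epsilon>0$, the class $\mathcal H$ is PAC learnable in the realizable setting by learners that are $\epsilon$-ABP for every distribution.*
2. *$\mathcal H$ has finite Littlestone dimension.*

So ABP, DP and stability admit the same learnable classes. They differ in sample complexity, as the next section shows. The proofs are in Appendix D.

## 5. The Sample Complexity of Gaussian Mean Estimation

Let $\mathcal G_{d,\alpha}=\{N(\mu,I_d):\|\mu\|_2\le32\alpha\}$. Call a mechanism *accurate* if $\|W-\mu\|_2\le\alpha$ with probability at least $2/3$ under each member of $\mathcal G_{d,\alpha}$.

**Theorem 5.1 (Optimal rates).** *Let $d\ge1$, $\alpha>0$ and $0<\epsilon\le1/200$.*

1. *Every accurate mechanism that is $\epsilon$-ABP on $\mathcal G_{d,\alpha}$ has*
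$$n\ge10^{-4}\,\frac{d^{3/2}}{\alpha^2\epsilon}.$$
*Such a mechanism exists whenever $n\ge6d^{3/2}/(\alpha^2\epsilon)$.*
2. *Every accurate mechanism that is $\epsilon$-stable on $\mathcal G_{d,\alpha}$ has $n\ge10^{-4}d^2/(\alpha^2\epsilon^2)$. Such a mechanism exists whenever $n\ge12d^2/(\alpha^2\epsilon^2)$.*

*The upper bounds hold for all $\mu\in\mathbb R^d$.*

Part 1 is the new result. Part 2 is essentially the rate of [11], and we include it for comparison. The optimal ABP mechanism that we construct reveals at least $\epsilon\sqrt d/4$ nats about its dataset.

The difficulty in the lower bound is that the Jensen–Shannon divergence is bounded. Fingerprinting shows that the true dataset and the replica have a large *expected* overlap. A priori, this expectation could come from a rare event, which ABP would not detect. Lemma E.2 rules that out.

**Corollary 5.2 (Optimality of the conversions).** *There are absolute constants $C,c_0>0$ with the following property. Let $\xi\le1$, $n\xi^2\ge C$ and $\epsilon\le1/200$. Then some estimation problem is solved by a $\xi$-DP mechanism with $n$ samples, while every $\epsilon$-ABP mechanism for it needs $c_0\,\xi n^{3/2}/\epsilon$ samples. Moreover, for $\alpha\le1$, Corollary 4.6 applied to the Tukey median attains the rate of Theorem 5.1(1).*

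This lower bound applies to all mechanisms, whether or not they come from a black-box reduction. It loses no logarithmic factors. The proofs are in Appendices E and F.

## 6. Conclusions

Estimation under ABP has its own sample complexity. For Gaussian means it lies strictly between those of DP and replicability. In general, the optimal cost of passing from DP to ABP has exponent $3/2$.

We leave two questions open. We do not know whether the quadratic cost in Theorem 4.7 is optimal for mechanisms that are ABP for all distributions. We also have not determined the rate when the ABP bound must hold for every dataset, including very atypical ones.

## Appendix A. Divergence Inequalities

For probability measures $\nu_1,\nu_0$ with densities $p_1,p_0$, the triangular discrimination is $\Delta=\int(p_1-p_0)^2/(p_1+p_0)$. Topsøe's inequalities [21] give
$$\Delta/4\le\mathrm{JS}\le\Delta/2 .$$
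Directly from the definition, $\Delta\le\chi^2(\nu_1\|\nu_0)$ and $\Delta\le2\,\mathrm{TV}$.

**Lemma A.1.** *Suppose $\mathrm{JS}(\nu_1\|\nu_0)\le\epsilon^2$. Then:*

(a) $|\nu_1f-\nu_0f|\le2\epsilon\sqrt{\nu_1f^2+\nu_0f^2}$ *for every square-integrable $f$. In particular, $\mathrm{TV}\le\sqrt2\,\epsilon$.*

(b) $\nu_1f\le3\nu_0f+4\epsilon^2B$ *whenever $0\le f\le B$.*

*Proof.* Part (a) is Cauchy–Schwarz together with $\Delta\le4\epsilon^2$. For (b), put $x=\nu_1f$ and $y=\nu_0f$. Then $x-y\le2\epsilon\sqrt{B(x+y)}\le(x+y)/2+2\epsilon^2B$. ∎

## Appendix B. Analysis for Theorem 4.5

Here $X\sim P^n$ is the input of $\mathcal M$, the release $W$ has law $q$, and $\pi_w$ is the posterior of $X$. Norms and inner products are in $L^2$ of the relevant power of $P$.

**Lemma B.1 (Trimmed posteriors).** *There are bounded, jointly measurable functions $\ell_w\ge0$ such that:*

(i) $\ell_w\,dP^n\le d\pi_w$;

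(ii) $\iint\ell_w\,dP^n\,q(dw)\ge1-2n\delta$;

(iii) $\|\mathbb E_{P^n}[\ell_w\mid X_J]\|^2\le(1+c^2)^{|J|}$ *for every $J\subseteq[n]$.*

*Proof.* Fix $i$. Write the conditional law of $X_i$ given $(X_{<i},W)$ as $\rho_i\,dP$ plus a singular part of mass $\sigma_i$.

Let $\tilde X_i\sim P$ be a fresh record. Exchanging $X_i$ and $\tilde X_i$ shows that the laws of $(X_{<i},X_i,W)$ and $(X_{<i},\tilde X_i,W)$ satisfy the DP inequality in both directions. Hence
$$\delta_+=\sigma_i+\int(\rho_i-e^\xi)_+\,dP\qquad\text{and}\qquad\delta_-=\int(e^{-\xi}-\rho_i)_+\,dP$$
each have expectation at most $\delta$ over $(X_{<i},W)$.

Put $t=\int(1-\rho_i)_+dP=\sigma_i+\int(\rho_i-1)_+dP$, and let
$$u=\min\{(\rho_i-1)_+,c\},\qquad v=\min\{(1-\rho_i)_+,c\}.$$
Then $\int u\,dP=t-\delta_+$. Since $1-c\le e^{-\xi}$, we also have $\int v\,dP\ge t-\delta_-$.

Scale down whichever of $u,v$ has the larger integral, so that both integrals equal some $t'\ge t-\delta_+-\delta_-$. Set $g_i=1+u-v$. This is a probability density that lies pointwise between $1$ and $\rho_i$. It satisfies
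$$|g_i-1|\le c,\qquad\int\min(\rho_i,g_i)\,dP=1+t'-t\ge1-\delta_+-\delta_- .$$

Define $\ell_w=\prod_i\min(\rho_i,g_i)$. The chain rule gives (i).

For (ii), draw $X\sim\pi_W$ one coordinate at a time. At step $i$, discard the draw in such a way that the surviving subkernel is $\min(\rho_i,g_i)\,dP$. Each step discards probability at most $2\delta$, and the surviving measure is $\ell_W\,dP^n$.

For (iii), note that $\ell_w$ is at most the probability density $\prod_i g_i$. Under that density, the conditional density of $X_j$ given the earlier coordinates in $J$ is an average of functions $g_j$. It therefore has mean $1$ under $P$, lies within $c$ of $1$, and has second moment at most $1+c^2$. Square the marginal density of $X_J$ and integrate its coordinates from last to first. ∎

**Proof of Theorem 4.5.** Let $N=nL$, let $S\sim P^N$, and let $X$ be the selected records. Define $A:L^2(P^n)\to L^2(P^N)$ by $Af=\mathbb E[f(X)\mid S]$.

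Two independent selections from a block coincide with probability $1/L$. Hence $A^*A=T_{1/L}$, where
$$T_t=\sum_{J\subseteq[n]}t^{|J|}(1-t)^{n-|J|}\,\mathbb E[\,\cdot\mid X_J]$$
is the usual noise operator. It is self-adjoint and satisfies $T_t^2=T_{t^2}$.

The selected positions and the unselected records are independent of $(X,W)$. So, by (i), the posterior of $S$ given $W=w$ dominates $A\ell_w\,dP^N$. Consequently, the law of $(S,S')$ dominates the measure with density
$$r(s,s')=\int A\ell_w(s)\,A\ell_w(s')\,q(dw)$$
with respect to $P^N\otimes P^N$. By (ii) and the inequality $z^2\ge2z-1$, the missing mass $\eta=1-\int r$ is at most $4n\delta$.

For any $f\in L^2(P^n)$, property (i) and Cauchy–Schwarz give
$$\int\langle f,\ell_{w'}\rangle^2\,q(dw')\le\iint f^2\,d\pi_{w'}\,q(dw')=\|f\|^2 .$$
Apply this with $f=T_{1/L}\ell_w$, and then use (iii):
$$\begin{aligned}
\|r\|^2&=\iint\langle T_{1/L}\ell_w,\ell_{w'}\rangle^2\,q(dw')\,q(dw)\\
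&\le\int\|T_{1/L}\ell_w\|^2\,q(dw)=\int\langle\ell_w,T_{1/L^2}\ell_w\rangle\,q(dw)\le\Big(1+\frac{c^2}{L^2}\Big)^n .
\end{aligned}$$

The function $x\mapsto(x-y)^2/(x+y)$ has derivative at most $1$. Restoring the missing mass therefore adds at most $\eta$ to the triangular discrimination, and
$$\Delta\big(\mathrm{Law}(S,S'),P^N\otimes P^N\big)\le\|r-1\|^2+\eta=\|r\|^2-1+3\eta .$$
Since $\mathrm{JS}\le\Delta/2$, the first claim follows.

For the second claim, take $L=\lceil2c\sqrt n/\epsilon\rceil$. The bound is then at most $\epsilon^2/4+6n\delta\le\epsilon^2$. Finally, $c\le2\xi$ when $\xi\le1$. ∎

## Appendix C. Analysis for Corollary 4.6

We recall the reduction of [14, 15], assuming as usual that its scores are measurable. For $v\in\mathcal N$, let $\mathrm{len}(S,v)$ be the least Hamming distance from $S$ to a dataset $\tilde S$ with $\|\mathcal A(\tilde S)-v\|\le2\alpha$. Set it to $n+1$ if there is no such dataset. This score has sensitivity $1$.

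Put $\xi=2K/(\tau n)\le1$, and output $v$ with probability proportional to $e^{-\xi\,\mathrm{len}(S,v)/2}$. This mechanism is $\xi$-DP.

On the event in Definition 4.3, some $v$ has score $0$, and every $v$ with $\|v-\mu(P)\|>3\alpha$ has score above $\tau n$. The latter points have total probability at most $|\mathcal N|e^{-\xi\tau n/2}=\beta$. So the error is at most $3\alpha$ with probability at least $1-2\beta$. Now apply Theorem 4.5. ∎

## Appendix D. Analysis for Theorem 4.7 and Corollary 4.8

Let $S\sim P^N$, let $I$ be uniform on $[N]^n$, and let $W=\mathcal M(S_I)$. Let $I'$ be a conditionally independent copy of $I$ given $(S,W)$. Write $I\cap I'$ for the set of indices that occur in both tuples.

**Lemma D.1.** $\Delta(\mathrm{Law}(S,W),P^N\otimes q)\le2\Pr[I\cap I'\ne\emptyset]$.

*Proof.* Let $f(w\mid x)$ be the output density of $\mathcal M$, and let $q(w)$ be the density of $W$. The likelihood ratio of $\mathrm{Law}(S,W)$ to $P^N\otimes q$ is
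$$U(s,w)=N^{-n}\sum_{J\in[N]^n}\frac{f(w\mid s_J)}{q(w)} .$$
Let $U_I\le U$ be the part of this sum over tuples $J$ disjoint from $I$. By Bayes' rule,
$$1-\frac{U_I(S,W)}{U(S,W)}=\Pr[I\cap I'\neq\emptyset\mid S,I,W].$$

Given $(I,W)$, the records outside $I$ are i.i.d. from $P$. So $U_I(S,W)$ has the same law as $U_I(\tilde S,W)$, where $\tilde S$ is a fresh dataset.

Let $\varphi(u)=u/(1+u)$, and let $\mathbb E_0$ denote expectation under $P^N\otimes q$. Since $\varphi$ is increasing, $\mathbb E\varphi(U_I)\le\mathbb E_0\varphi(U)$. Using $\mathbb E_0U=1$, we get
$$\frac\Delta2=\mathbb E_0\Big[(U-1)\Big(\varphi(U)-\frac12\Big)\Big]=\mathbb E\varphi(U)-\mathbb E_0\varphi(U)\le\mathbb E[\varphi(U)-\varphi(U_I)] .$$
The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi\le1$. Hence $\varphi(U)-\varphi(U_I)\le1-U_I/U$. Take expectations. ∎

**Proof of Theorem 4.7.** Condition on $S=s$. Then $s_I$ is an i.i.d. sample from the empirical distribution $P_s$, and $s_{I'}$ is its replica under the prior $P_s^n$.

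The pair $(I,I')$ is obtained from $(s_I,s_{I'})$ by choosing matching indices uniformly and independently. The same procedure maps $P_s^n\otimes P_s^n$ to two independent uniform tuples, and those intersect with probability at most $n^2/N$. ABP for $P_s$, data processing and Lemma A.1(b) give
$$\Pr[I\cap I'\ne\emptyset]\le3n^2/N+4\epsilon^2\le7\epsilon^2 .$$
By Lemma D.1, $\mathrm{JS}(\mathrm{Law}(S,W)\|P^N\otimes q)\le7\epsilon^2$.

Finally, $I$ has a repeated index with probability at most $n^2/(2N)\le\epsilon^2/2$. Conditionally on no repetition, $S_I\sim P^n$. ∎

**Proof of Corollary 4.8.** Assume (1). Theorem 4.7 and Lemma A.1(a) give PAC learners for which $\mathbb E\,\mathrm{TV}(\mathcal B(S),\mathcal B(\tilde S))$ is arbitrarily small, where $S,\tilde S$ are independent samples. Over a countable domain, such learners yield approximately differentially private PAC learners [8]. Those exist only for classes of finite Littlestone dimension [22].

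Assume (2). By [23], the class has $(1,\delta)$-DP learners whose sample size is $n=O(\log(1/\delta))$ for fixed accuracy and confidence. So we can arrange $\delta\le\epsilon^2/(8n)$, and Theorem 4.5 applies. ∎

## Appendix E. Analysis for Theorem 5.1

### E.1 Upper Bounds

For a real number $L>1$, release $W=\bar X+N(0,\frac{L-1}{n}I_d)$, where $\bar X$ is the sample mean. Then $\mathbb E\|W-\mu\|^2=Ld/n$. By Markov's inequality, the mechanism is accurate when $n\ge3Ld/\alpha^2$.

The residuals $X_i-\bar X$ are independent of $(\bar X,W)$. So the two divergences of interest reduce to those of the pairs $(\bar X,\bar X')$ and $(\bar X,W)$. These pairs are Gaussian with independent coordinates, and their correlations are $\rho=1/L$ and $\rho=L^{-1/2}$ respectively.

For such a pair, the $\chi^2$-divergence from the product of the marginals is $(1-\rho^2)^{-d}-1$. This is at most $\epsilon^2/3$ when $d\rho^2=\epsilon^2/4$. Take $L=2\sqrt d/\epsilon$ for ABP and $L=4d/\epsilon^2$ for stability. In the first case the mutual information is $\frac d2\log\frac L{L-1}\ge\epsilon\sqrt d/4$.

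### E.2 Setup for the Lower Bounds

Put
$$\theta=\sqrt n\,\mu,\qquad Y=\sqrt n\,\bar X\sim N(\theta,I_d),\qquad R=\alpha\sqrt n,\qquad b=d/R,$$
and multiply $W$ by $\sqrt n$. Accuracy now means $\Pr[\|W-\theta\|\le R]\ge2/3$. It suffices to show $b^2\le10^4\epsilon\sqrt d$ under ABP and $b\le100\epsilon$ under stability.

By sufficiency, $W$ is generated from $Y$ by a kernel that does not depend on $\theta$. By data processing, the privacy guarantees hold with $Y$ in place of $S$.

Draw $\theta$ from the $C^1$ density
$$h(\theta)=\prod_{j=1}^d\frac1a\cos^2\frac{\pi\theta_j}{2a}\quad\text{on }[-a,a]^d,\qquad a=\frac{10\pi\sqrt d}{b}.$$
On its support, $\|\theta\|\le10\pi R\le32R$. Its score $\psi=\nabla\log h$ satisfies
$$\mathbb E\|\psi\|^2=\pi^2d/a^2=(b/10)^2 .$$

Let $Y_1=Y$, and let $Y_2$ be a conditionally independent copy of $Y_1$ given $(\theta,W)$. Define
$$Z_i=Y_i-\theta,\quad H_i=\|Z_i\|^2-d,\quad m=\mathbb E[Z_1\mid\theta,W],\quad\bar H=\mathbb E[H_1\mid\theta,W].$$
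Each $Z_i$ is standard Gaussian and independent of $\theta$.

Let $q_0$ be the law of $W$, and $\pi^0_w$ the posterior of $Y$, when $\theta=0$. Put
$$\Lambda_\theta(y)=e^{\langle\theta,y\rangle-\|\theta\|^2/2},\qquad g_w(\theta)=\int\Lambda_\theta\,d\pi^0_w .$$
For almost every $w$ we have $\int e^{\|y\|^2/4}d\pi^0_w<\infty$. So $g_w$ is positive and smooth, and it may be differentiated under the integral. The joint law of $(\theta,W,Y_1,Y_2)$ is
$$h(\theta)\,\frac{\Lambda_\theta(y_1)\Lambda_\theta(y_2)}{g_w(\theta)}\;d\theta\,\pi^0_w(dy_1)\,\pi^0_w(dy_2)\,q_0(dw).\tag{1}$$
Writing $\nabla^2$ for the Laplacian in $\theta$, we have
$$\nabla\log\Lambda_\theta(Y_i)=Z_i,\qquad\nabla\log g_W=m,\qquad\nabla^2g_W/g_W=\bar H.\tag{2}$$

### E.3 Accuracy Forces a Correlation

Let $\Phi(v)=v/\sqrt{R^2+\|v\|^2}$. Below, $\Phi$ and its derivatives are evaluated at $v=W-\theta$. Put $F=\langle Z_1,\Phi\rangle$.

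**Lemma E.1.** $\mathbb EF\ge b/10$ *and* $\|F\|_2\le1+2.1\,b$.

*Proof.* The divergence of $\Phi$ is
$$D=\frac{dR^2+(d-1)\|v\|^2}{(R^2+\|v\|^2)^{3/2}} .$$
It lies in $[0,b]$, and it is at least $b/\sqrt8$ when $\|v\|\le R$. Accuracy therefore gives $\mathbb ED\ge b/5$.

Given $(W,Y_1)$, the density of $\theta$ is proportional to $h(\theta)\Lambda_\theta(Y_1)$. It is $C^1$ with compact support, and its score is $\psi+Z_1$. Integration by parts against the field $\Phi(W-\theta)$ gives $\mathbb E\langle\psi+Z_1,\Phi\rangle=\mathbb ED$. Since $\|\Phi\|\le1$, we obtain $\mathbb EF\ge b/5-b/10$.

The Jacobian of $\Phi$ is symmetric. It has $\Phi$ as an eigenvector, with eigenvalue $\lambda=R^2(R^2+\|v\|^2)^{-3/2}\le b$. Hence $\langle\nabla_\theta F,\Phi\rangle=-\|\Phi\|^2-\lambda F$. Integration by parts against the field $F\Phi$ now gives
$$\mathbb EF^2=\mathbb E\|\Phi\|^2+\mathbb E\big[F\,(D+\lambda-\langle\psi,\Phi\rangle)\big]\le1+2.1\,b\,\|F\|_2 .$$
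The second claim follows. ∎

**Lower bound for stability.** Suppose $Z_1$ were independent of $W$ given $\theta$. Then $F$ would have mean $0$ and second moment at most $1$. Lemma A.1(a) thus gives $b/10\le2\epsilon(2+2.1b)$. For $\epsilon\le1/200$, this implies $b\le51\epsilon$.

### E.4 A Conditional Identity for Two Replicas

Let
$$G=2d-\|Y_1-Y_2\|^2,\qquad\Xi=2H_1+2H_2+\bar H+\langle\psi,Z_1+Z_2+m\rangle .$$

**Lemma E.2.** *Almost surely,*
$$2\,\mathbb E\big[\|m\|^2\,\big|\,W,Y_1,Y_2\big]=G+\mathbb E[\,\Xi\mid W,Y_1,Y_2].$$
*Moreover, $\mathbb E\,\Xi=0$ and $\|\Xi\|_2\le5\sqrt{2d}+0.3\,b$.*

*Proof.* By (1), the conditional density $p$ of $\theta$ given $(W,Y_1,Y_2)$ is $C^1$ with compact support. By (2),
$$\nabla\log p=\psi+Z_1+Z_2-m .$$
Consider the smooth field $V=Z_1+Z_2+m$. Again by (2), $\operatorname{div}V=-2d+\bar H-\|m\|^2$. Therefore
$$\frac{\operatorname{div}(pV)}p=\langle\psi,V\rangle+\|Z_1+Z_2\|^2-2d+\bar H-2\|m\|^2 .$$
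The parallelogram law gives $\|Z_1+Z_2\|^2-2d=2H_1+2H_2+G$. So the right side equals $G+\Xi-2\|m\|^2$. The identity follows from $\int\operatorname{div}(pV)\,d\theta=0$.

Each $H_i$ is centered with $L^2$ norm $\sqrt{2d}$. Since $Z_i$ is independent of $\theta$, each $\langle\psi,Z_i\rangle$ is centered with $L^2$ norm $b/10$. The terms $\bar H$ and $\langle\psi,m\rangle$ are conditional expectations of these variables, so they are centered and obey the same bounds. ∎

Because the identity is conditional on $(Y_1,Y_2)$, we may restrict it to an event on which $G$ is bounded. On such an event, a Jensen–Shannon bound controls expectations.

### E.5 Lower Bound for ABP

Let $E=\{|G|\le\sqrt{8d}/\epsilon\}$. Let $\mathbb E_0$ denote expectation when $Y_1$ and $Y_2$ are independent given $\theta$. Under that law, $G$ has mean $0$ and variance $8d$, so $E^c$ has probability at most $\epsilon^2$.

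Under the true law, ABP and Lemma A.1(b) give
$$\Pr[E^c]\le7\epsilon^2,\qquad\mathbb E[G^2\mathbf 1_E]\le24d+32d=56d .$$
Also, $\mathbb E_0[G\mathbf 1_E]=-\mathbb E_0[G\mathbf 1_{E^c}]\le\epsilon\sqrt{8d}$. By Lemma A.1(a),
$$\mathbb E[G\mathbf 1_E]\le\epsilon\sqrt{8d}+2\epsilon\sqrt{64d}\le19\,\epsilon\sqrt d .$$
Since $\Xi$ is centered,
$$\mathbb E[\Xi\mathbf 1_E]=-\mathbb E[\Xi\mathbf 1_{E^c}]\le\sqrt7\,\epsilon\,\|\Xi\|_2\le19\,\epsilon\sqrt d+0.8\,\epsilon b .$$
Multiplying the identity of Lemma E.2 by $\mathbf 1_E$ and taking expectations gives
$$\mathbb E[\|m\|^2\mathbf 1_E]\le19\,\epsilon\sqrt d+0.4\,\epsilon b.\tag{3}$$

We have $\langle m,\Phi\rangle=\mathbb E[F\mid\theta,W]$. Split its expectation over $E$ and $E^c$, and use Lemma E.1, (3) and Cauchy–Schwarz:
$$\frac b{10}\le\mathbb E\langle m,\Phi\rangle\le\sqrt{19\,\epsilon\sqrt d}+\sqrt{0.4\,\epsilon b}+\sqrt7\,\epsilon\,(1+2.1\,b).$$
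Now $\sqrt{0.4\,\epsilon b}\le b/50+5\epsilon$. Also $2.1\sqrt7\,\epsilon\le0.03$, since $\epsilon\le1/200$. Hence
$$\frac b{20}\le\sqrt{19\,\epsilon\sqrt d}+7.7\,\epsilon\le5\sqrt{\epsilon\sqrt d}.$$
Thus $d^2/(\alpha^2n)=b^2\le10^4\epsilon\sqrt d$, which is the claimed bound. ∎

## Appendix F. Analysis for Corollary 5.2

We use the standard guarantee for the Tukey median [24]. There are absolute constants $c_1,C_1>0$ such that, for $\alpha\le1$ and $n\ge C_1d/\alpha^2$, it is $(c_1\alpha,1/6,\alpha/3)$-robust for every $N(\mu,I_d)$. Enlarge $C_1$ so that $c_1C_1\ge16$.

The ball of radius $32\alpha$ has an $(\alpha/3)$-net with at most $193^d$ points, so $K\le8d$. With $\tau=c_1\alpha$, the mechanism of Appendix C is accurate on $\mathcal G_{d,\alpha}$. Its DP parameter is
$$\frac{2K}{\tau n}\le\frac{16d}{c_1\alpha n}\le\alpha .$$
Taking $n=\lceil C_1d/\alpha^2\rceil$ in Corollary 4.6 gives $N=O(d^{3/2}/(\alpha^2\epsilon))$. This proves the second claim.

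For the first claim, let $n\xi^2\ge C_1$. Set $\alpha=\xi$ and $d=\lfloor n\xi^2/C_1\rfloor\ge n\xi^2/(2C_1)$. The mechanism above is $\xi$-DP and accurate with $n$ samples. By Theorem 5.1, every accurate $\epsilon$-ABP mechanism needs at least
$$10^{-4}\frac{d^{3/2}}{\xi^2\epsilon}\ \ge\ \frac{10^{-4}}{(2C_1)^{3/2}}\cdot\frac{\xi\,n^{3/2}}{\epsilon}$$
samples. ∎
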